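# Langevin Monte Carlo: the optimal number of partial derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Li combined the underdamped Langevin dynamics with random coordinates and variance reduction. Their methods on $\mathbb R^d$ reach Wasserstein error $\epsilon$ with about $d^{4/3}/\epsilon^{2/3}$ partial derivatives. We ask whether this cost is forced on every method that reproduces the law of the dynamics at a fixed time, and whether it matters that the derivatives are taken along coordinates. Write $\epsilon=\delta\sqrt d$. When the dimension is at least a fixed power of $1/\delta$, both answers are yes.

- Every adaptive randomized algorithm needs $\Omega(d\,\delta^{-2/3})=\Omega(d^{4/3}/\epsilon^{2/3})$ exact partial derivatives, even at condition number 3. The method SVRG-U-LMC of Ding and Li attains this bound up to a constant.
- If derivatives along arbitrary directions are allowed, $O(d\,\delta^{-2/5})$ of them suffice.

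The proof also shows that constant accuracy, in Wasserstein distance or in total variation, takes $d^{1+\Omega(1)}$ partial derivatives. The lower bounds hold for the overdamped dynamics too.

## 1. Introduction

Langevin Monte Carlo (LMC) samples from a density proportional to $e^{-f}$ by following a stochastic differential equation driven by $\nabla f$. When a gradient costs as much as $d$ partial derivatives, the natural unit of cost is one partial derivative. Ding and Li (2021) studied LMC in this unit. Their two best methods, SVRG-U-LMC and RCAD-U-LMC, have cost
$$\widetilde O\big(\max\{d^{4/3}/\epsilon^{2/3},\ d^{1/2}/\epsilon\}\big).$$

The second term comes from the time discretization, and they observe that no gradient estimator can remove it from their analysis. The first term comes from the estimator. It dominates whenever $\epsilon\ge d^{-5/2}$, and it looks like something a better variance reduction could lower. We show that, for methods that follow the dynamics in high dimension, it cannot be lowered.

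### 1.1 Contribution

We ask very little of a method that follows the dynamics. It must output one random vector whose law is close to that of the position at time 1. It need not track a given Brownian path. It may query any points, receives exact real numbers, and may compute without limit.

Table 1 lists the results. As in Shen and Lee (2019), the error is measured relative to the natural scale $\sqrt d$, so that $\delta$ is the error per coordinate.

| Oracle | Statement | Cost in terms of $\delta$ | Cost in terms of $\epsilon$ |
|---|---|---|---|
| Partial derivatives | Any algorithm (Theorem 4) | $\Omega(d\,\delta^{-2/3})$ | $\Omega(d^{4/3}/\epsilon^{2/3})$ |
| Partial derivatives | SVRG-U-LMC (Theorem 5) | $O(d\,\delta^{-2/3})$ | $O(d^{4/3}/\epsilon^{2/3})$ |
| Directional derivatives | Algorithm 1 (Theorem 6) | $O(d\,\delta^{-2/5})$ | $O(d^{6/5}/\epsilon^{2/5})$ |

*Table 1: Cost of simulating the underdamped dynamics for small $\delta\ge d^{-1/44}$.*

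The lower bound is the main result. We hide short, strong pulses of force in a few coordinates. The difficulty is that the force must be a gradient. By the symmetry of the Hessian, a pulse leaves a trace in the other partial derivatives, and one exact real number could disclose many pulses at once. Most of the work goes into a random perturbation of $f$ that covers these traces and keeps the Hessian bounded on all of $\mathbb R^d$.

### 1.2 Discussions on assumptions, and relation to the literature

The closest lower bound is that of Cao, Lu and Wang (2021). They show that $N$ gradient queries leave a *strong* error of order $\sqrt d\,N^{-3/2}$, which the randomized midpoint method of Shen and Lee attains. There the Brownian path is prescribed. Such a bound does not control the error in law, because quadrature noise can be absorbed into the Brownian increments. Kandasamy and Nagaraj (2024) and Srinivasan and Nagaraj (2025) exploit this effect. Chen, Chewi, Rakhlin and Zhang (2026) remove discretization bias by rejection sampling on path space.

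Chen, Chewi, Lu and Zhang (2026) prove lower bounds in law for specific midpoint schemes. Theorem 4 concerns all algorithms. It also counts partial derivatives, and a lower bound on gradient queries does not supply the extra factor $d$.

The finite time horizon is essential. Ding and Li state their theorems for the distance to equilibrium, and our lower bound does not apply to that task. The Gibbs sampler reaches a well-conditioned equilibrium in $\widetilde O(d)$ coordinate updates (Ascolani, Lavenant and Zanella, 2024).

Several tools are borrowed. Hidden bumps are classical in quadrature lower bounds (Bakhvalov, 1959). Changing one hidden bit at a time is standard in adaptive sensing (Arias-Castro, Candès and Davenport, 2013). Our perturbation uses the random grids of locality-sensitive hashing (Datar et al., 2004; see also Rahimi and Recht, 2007). Theorem 6 uses the absorption effect just described. It gives each direction its own evaluation time, a device that Chen, Chewi, Lu and Zhang mention for coordinates.

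We have not optimized the exponent $1/44$, and the constants are large. We do not determine the optimal cost for smaller $\delta$ or for the overdamped dynamics. Theorem 6 is there to separate the two oracles, and we do not claim that it is sharp.

### 1.3 Organization

Section 2 recalls the dynamics and SVRG-U-LMC. Section 3 fixes the notation and lists three facts about Gaussian variables. The results are stated in Section 4. The lower bound is proved in Section 5 and the upper bounds in Section 6. Two short proofs are left to the appendix.

## 2. Essential ingredients

### 2.1 The two Langevin dynamics

The overdamped dynamics is
$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dB_t. \tag{1}$$
The underdamped dynamics, with the parameter $\gamma$ of Ding and Li set to 1, is
$$dX_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-\nabla f(X_t)\,dt+2\,dB_t. \tag{2}$$
We start from $X_0=(1,\dots,1)$ and $V_0=0$.

### 2.2 SVRG-U-LMC

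On the time interval $[mh,(m+1)h]$, this method solves (2) from $(x^m,v^m)$ with $\nabla f(X_t)$ replaced by a constant vector $F^m$. We take the epoch length to be $d$. When $d$ divides $m$, the method sets $F^m=\widehat g=\nabla f(x^m)$. Otherwise it draws a uniform coordinate $r$ and sets
$$F^m=\widehat g+d\,\big(\partial_rf(x^m)-\widehat g_r\big)\,\mathbf e_r .$$
Reaching time 1 takes at most $2/h+d$ partial derivatives.

## 3. Notations and classical results

### 3.1 Assumption and cost

**Assumption 3.1.** The function $f$ is $C^2$, $\ \frac12I\preceq\nabla^2f\preceq\frac32I$, and $|\nabla f(0)|\le\sqrt d$.

A *partial derivative query* $(x,j)$ returns $\partial_jf(x)$. A *directional derivative query* $(x,e)$ returns $\langle e,\nabla f(x)\rangle$. The *cost* of an algorithm is its expected number of queries. Its *error* is the distance from the law of its output to the law of $X_1$, in $W_2$ unless stated otherwise. Both are maximized over all $f$ satisfying Assumption 3.1.

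The letters $C$ and $c_0$ denote positive absolute constants. Euclidean and Hilbert norms are written $|\cdot|$.

### 3.2 Three facts about Gaussian variables

An isonormal process $\xi$ on a Hilbert space is a centered Gaussian process with $\mathbb E\,\xi(\lambda)\xi(\lambda')=\langle\lambda,\lambda'\rangle$. The first lemma is the entropy bound of Dudley (1967), applied with the volumetric estimate of covering numbers.

**Lemma 1.** Let $\Gamma$ map a subset of $\mathbb R^{3n}$ of diameter at most $n^C$ into a Hilbert space. Suppose $|\Gamma|\le s$ and $\Gamma$ is $n^Cs$-Lipschitz. Then $\mathbb E\sup|\xi(\Gamma)|=O(s\sqrt{n\log n})$.

The other two are proved in the appendix.

**Lemma 2.** Suppose an algorithm makes a bounded number of adaptive observations $\xi(\lambda_1),\xi(\lambda_2),\dots$. Let $\Pi$ be the orthogonal projection onto the span of all the $\lambda_k$. For any $\eta>0$, replacing $\xi$ by $\xi+\langle s,\cdot\rangle$ changes the law of the output by at most
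$$\eta/2+\mathbb P(|\Pi s|>\eta)$$
in total variation. The probability refers to the run without the shift.

**Lemma 3.** Let $G\sim\mathcal N(0,s^2)$, and let $E$ be an independent centered real random variable. Then $W_2^2(G+E,G)\le C\,\mathbb E[E^4]/s^2$.

## 4. Algorithms and results

### 4.1 Partial derivatives

**Theorem 4.** There are $c_0>0$ and $d_0$ such that the following holds for $d\ge d_0$, for each of the dynamics (1) and (2), and for every algorithm that uses partial derivative queries.

(i) If $d^{-1/44}\le\delta\le c_0$ and the error is at most $\delta\sqrt d$, then the cost is at least $c_0\,d\,\delta^{-2/3}$.

(ii) If the error is at most $d^{1/2-1/44}$ in $W_2$, or at most $1/10$ in total variation, then the cost is at least $c_0\,d^{1+1/66}$.

The proof is in Section 5. A gradient consists of $d$ partial derivatives, so part (i) also gives a lower bound of $c_0\delta^{-2/3}$ gradient queries. In this range the rate of Cao, Lu and Wang therefore remains optimal when only the law is required.

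The matching upper bound is a finite-time version of the estimate of Ding and Li.

**Theorem 5.** If $dh\le c_0$ and $1/h$ is an integer, then SVRG-U-LMC has error at most $C\sqrt d\,\big(h+(dh)^{3/2}\big)$ for (2).

For error $\delta\sqrt d$, take $h$ of order $\min\{\delta,\delta^{2/3}/d\}$. The cost is then $O(d\,\delta^{-2/3}+\delta^{-1})$. Hence in the range of Theorem 4(i), the optimal cost of simulating (2) is
$$\Theta(d\,\delta^{-2/3})=\Theta(d^{4/3}/\epsilon^{2/3}).$$

### 4.2 Directional derivatives

For $b\in\mathbb R^d$ and $t\in[0,h]$, put
$$J_tb=\Big(\tfrac12\big(1-e^{-2(h-t)}\big)b,\ e^{-2(h-t)}b\Big)\in\mathbb R^{2d}.$$

> **Algorithm 1** (one step of length $h$ from $(x,v)$).
>
> 1. Compute $\nabla f(x)$. Let $(\widehat X_t,\widehat V_t)$ solve (2) from $(x,v)$ with the gradient frozen at $\nabla f(x)$. Write $r(t)=\nabla f(\widehat X_t)-\nabla f(x)$.
> 2. Draw a uniformly random orthonormal basis $o_1,\dots,o_d$ and independent uniform times $t_1,\dots,t_d\in[0,h]$.
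> 3. Move to $(\widehat X_h,\widehat V_h)-h\sum_i\langle o_i,r(t_i)\rangle\,J_{t_i}o_i$.

One step takes $2d$ directional derivatives.

**Theorem 6.** If $1/h\ge2$ is an integer, then $1/h$ steps of Algorithm 1 have error at most $C\sqrt d\,h^{5/2}$ for (2).

The cost of error $\delta\sqrt d$ is thus $O(d\,\delta^{-2/5})$.

**Remark 7.** The random basis serves only to spread the quadrature error evenly over the $d$ directions. Lemma 3 then absorbs that error into the Brownian increment. In a fixed basis the error can concentrate on a few coordinates, and this is what the proof of Theorem 4 arranges.

## 5. Proof of the lower bound

We first describe the strategy. Split the coordinates into two blocks, $x=(y,z)$. The average of the $y$-block moves almost deterministically and serves as a clock. We divide part of its range into $K$ cells. In each cell, a fraction of order $K^{-4}$ of the $z$-coordinates receives a pulse of force of order $K$. This is compatible with a bounded Hessian, and it displaces about $d/K^3$ coordinates by a constant. Finding them through $z$-derivatives takes about $dK$ queries.

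It remains to make the $y$-derivatives useless. We write each pulse as an average of functions that each read only a few coordinates of $y$. We then add a Gaussian field that can imitate those functions locally while staying small everywhere.

### 5.1 The random potential

Let $n=\lfloor d/2\rfloor$ and $y,z\in\mathbb R^n$. If $d$ is odd, the perturbation below ignores the last coordinate. Fix $H=32000$ and a sufficiently small absolute constant $p_0\le10^{-2}$. Let $K$ be an integer with $1\le K\le n^{1/66}$, and set
$$w=\frac1{20K},\qquad p=\frac{p_0}{K^4},\qquad \Lambda=10HK,\qquad q=n^{1/64},\qquad T=\lceil\log^2n\rceil,$$
$$R=q^7,\qquad D=\lceil q^{16}\rceil,\qquad \beta=q^{-8},\qquad a=q^{-23},\qquad \ell=K^2q^{-10}.$$
Throughout, $n$ is large and $\lesssim$ hides a fixed power of $\log n$. The ratio $K/q$ is at most a negative power of $n$, so any quantity $\lesssim K/q$ is $o(1)$.

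**Pulses.** Let $\sigma(s)=R\sin(s/R)$. Write $\mathbb E_A$ for the average over all tuples $A\in\{1,\dots,n\}^D$, and define
$$\tau_A(y)=\frac1D\sum_{r=1}^D\sigma(y_{A_r}),\qquad \tau(y)=\mathbb E_A\tau_A(y).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals 1 on $[-\frac12,\frac12]$. For $c=1,\dots,K$, put $t_c=0.8+(2c-1)w$ and
$$u_{c,A}(y)=\chi\Big(\frac{\tau_A(y)-t_c}{w}\Big),\qquad \bar u_c=\mathbb E_Au_{c,A}.$$
For fixed $A$, the $K$ functions $u_{c,A}$ have disjoint supports. We regard $u(y)=\big(\tau(y),(u_{c,A}(y))_{c,A}\big)$ as a point of the Euclidean space $\mathcal H$ with squared norm $\tau^2+\sum_c\mathbb E_Au_{c,A}^2$.

**Local features.** Let $\omega$ consist of $T$ standard Gaussian vectors $\zeta_r\in\mathcal H$ and $T$ uniform phases $\varphi_r\in[0,1]$, all independent. Put
$$L_\omega(u)=(\langle\zeta_r,u\rangle+\varphi_r)_{r\le T}.$$
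Choose a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $(0,1)$, equals 1 on $[\beta,1-\beta]$, and has $k$-th derivative $O_k(\beta^{-k})$. For $\nu\in\mathbb Z^T$ let $\phi_\nu(t)=\prod_r\phi(t_r-\nu_r)$. Let $\psi(t)=t\,\chi(t/(4T))$, which equals $t$ for $|t|\le2T$.

With one more independent standard Gaussian $\zeta\in\mathcal H$, define
$$\Phi(u)_{\omega,\zeta,\nu,k}=\phi_\nu(L_\omega(u))\,\psi(\langle\zeta,u\rangle-k),\qquad \nu\in\mathbb Z^T,\ k\in\mathbb Z.$$
This is a smooth map from $\mathcal H$ into $\mathcal K=L^2\big(\omega,\zeta;\,\ell^2(\mathbb Z^{T+1})\big)$. Set
$$\Theta(y)=\big(n^{-2}u(y),\ a\ell\,\Phi(u(y)/\ell)\big)\in\mathcal H\oplus\mathcal K.$$

**The potential.** Take the following independent random objects:

- Bernoulli$(p)$ *marks* $\theta_{c,i}$ for $c\le K$ and $i\le n$, with $\theta_c=(\theta_{c,i})_i$;
- standard Gaussian vectors $\xi_1,\dots,\xi_K\in\mathbb R^n$;
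- isonormal processes $\xi'_1,\dots,\xi'_n$ on $\mathcal H\oplus\mathcal K$.

Let $N_i(y)=\xi_i'(\Theta(y))$. Since $\Theta$ is smooth and periodic, $N=(N_i)_i$ has a smooth version by Sobolev embedding. With $\varsigma(s)=\Lambda\tanh(s/\Lambda)$, define
$$g(y)=\sum_c\big(HK\theta_c+q^{-3}\xi_c\big)\bar u_c(y)+N(y),$$
$$\Psi(y,z)=\sum_i\varsigma(z_i)g_i(y),\qquad f(x)=\tfrac12|x|^2-\Psi(y,z). \tag{3}$$

### 5.2 Regularity of the potential

**Lemma 8.** With probability $1-o(1)$, the function $f$ satisfies Assumption 3.1, and everywhere
$$\|g\|_\infty\le2HK,\qquad |\nabla_y\Psi|\le10^{-3}w\sqrt n,\qquad \Big|g-HK\sum_c\theta_c\bar u_c\Big|\le2q^{-3}\sqrt n+K. \tag{4}$$

We call this event *good*.

*Proof.* Let $e\in\mathbb R^n$ be a unit vector. Put $\alpha_A=\frac1D\sum_r|e_{A_r}|$ and $\gamma_A=\frac1D\sum_re_{A_r}^2$. These are means of $D$ independent variables. Using $\sum_je_j^4\le1$ and $D^3\le n$, we get
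$$\mathbb E_A\alpha_A^2\le\mathbb E_A\gamma_A=\frac1n,\qquad \mathbb E_A\gamma_A^2\le\frac2{nD},\qquad \mathbb E_A\alpha_A^4\le\frac C{nD^3}.$$
By the chain rule and the disjointness of supports,
$$\sum_c|\partial_eu_{c,A}|\le CK\alpha_A,\qquad \sum_c|\partial_e^2u_{c,A}|\le C\big(K^2\alpha_A^2+K\gamma_A/R\big).$$
Taking first and second moments over $A$ gives
$$\sum_c\bar u_c\le1,\qquad \sum_c|\partial_e\bar u_c|\le\frac{CK}{\sqrt n},\qquad \sum_c|\partial_e^2\bar u_c|\le\frac{CK^2}n, \tag{5}$$
$$|\partial_eu|\le CKq^{-32},\qquad |\partial_e^2u|\le C(K^2q^{-56}+Kq^{-47})\le CKq^{-47}.$$

At any point, at most one index $\nu$ and $O(T)$ indices $k$ contribute to $\Phi$. Given the directions $\zeta_r$, each factor $\phi$ has a nonzero derivative with probability at most $2\beta$ over its phase. So along unit vectors of $\mathcal H$, the derivatives of $\Phi$ of orders 0, 1 and 2 have norms $\lesssim1$, $\lesssim\beta^{-1/2}$ and $\lesssim\beta^{-3/2}$. The component $n^{-2}u$ of $\Theta$ is negligible, and we obtain
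$$|\Theta|\lesssim a\ell=K^2q^{-33},\qquad |\partial_e\Theta|\lesssim a\beta^{-1/2}Kq^{-32}=Kq^{-51},$$
$$|\partial_e^2\Theta|\lesssim a\beta^{-1/2}Kq^{-47}+a\beta^{-3/2}\ell^{-1}K^2q^{-64}\le2q^{-65}.$$

The third derivatives of $\Theta$ are polynomially bounded in $n$. We can therefore apply Lemma 1 to $\langle b,\partial_e^kN(y)\rangle$ for $k=0,1,2$, indexed by unit vectors $b,e$ and by $y\in[0,2\pi R]^n$. Since $\sqrt n=q^{32}$, Markov's inequality shows that with probability $1-o(1)$,
$$\sup|N|\lesssim K^2/q,\qquad \sup|\partial_eN|\lesssim Kq^{-19},\qquad \sup|\partial_e^2N|\lesssim q^{-33}. \tag{6}$$

Also with probability $1-o(1)$, every $c$ satisfies $\|\theta_c\|_1\le2pn$, $|\xi_c|\le2\sqrt n$ and $\|\xi_c\|_\infty\le q^3$. The vector $s_c=HK\theta_c+q^{-3}\xi_c$ then obeys
$$\|s_c\|_\infty\le HK+1,\qquad |s_c|\le\frac{2H\sqrt{p_0n}}K,\qquad \|s_c\|_1\le\frac{3Hp_0n}{K^3}. \tag{7}$$

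The first and third bounds in (4) follow. Bounding the blocks of the Hessian by (5)–(7), we find
$$\|\nabla^2\Psi\|\le\frac{\|g\|_\infty}\Lambda+\sup_e|\partial_eg|+\Lambda\sup_e\|\partial_e^2g\|_1\le\frac15+CH\sqrt{p_0}+CH^2p_0+o(1).$$
Similarly,
$$|\nabla_y\Psi|\le\Lambda\sup_e\|\partial_eg\|_1\le\big(CH^2p_0+o(1)\big)\frac{\sqrt n}K.$$
For small $p_0$, these give $\|\nabla^2\Psi\|\le\frac12$ and the second bound in (4). Finally, $|\nabla f(0)|=|N(0)|\le K$. ∎

### 5.3 The queries miss most marks

Up to known terms and factors, the $k$-th query, made at $(y^k,z^k)$, returns a linear functional $\mathcal L_k(g)$:

- for the coordinate $z_l$, $\ \mathcal L_k(g)=\langle b^k,g(y^k)\rangle$ with $b^k=\mathbf e_l$;
- for the coordinate $y_j$, $\ \mathcal L_k(g)=\langle b^k,\partial_jg(y^k)\rangle$ with $b^k=(\varsigma(z^k_i))_i$.

All the Gaussian variables together form an isonormal process on $\mathcal X=(\mathbb R^K\oplus\mathcal H\oplus\mathcal K)^n$. An element $h\in\mathcal X$ represents the $\mathbb R^n$-valued function with entries
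$$\big\langle h_i,\ \big(q^{-3}(\bar u_c(y))_c,\ \Theta(y)\big)\big\rangle .$$
Changing $\theta_{c,i}$ from 0 to 1 is the same as shifting the process by an element $s^{c,i}\in\mathcal X$ that represents $HK\bar u_c\,\mathbf e_i$.

**Lemma 9.** Fix any $M\le n^2$ queries, and let $\Pi$ project $\mathcal X$ onto the span of their functionals. Then $|\Pi s^{c,i}|\le10^{-2}$ for all but at most $5M$ pairs $(c,i)$.

*Proof.* Let $O_c$ be the set of $l$ such that some $z_l$-query has $|\tau(y^k)-t_c|\le3w$. Then $\sum_c|O_c|\le4M$. For each $i\notin O_c$ we construct $h^{c,i}\in\mathcal X$ such that
$$\mathcal L_k(h^{c,i})=\mathcal L_k(\bar u_c\mathbf e_i)\ \text{ for all }k,\qquad \sum_c\sum_{i\notin O_c}|h^{c,i}|^2\le\frac{CTM}{q^2}. \tag{8}$$
The first property gives $|\Pi s^{c,i}|\le HK|h^{c,i}|$. Since $K^2T/q^2=o(1)$, the lemma then follows from Markov's inequality.

*Step 1: grouping the queries.* Put $u^k=u(y^k)/\ell$. Given $\omega$, the *cube* of query $k$ is $\lfloor L_\omega(u^k)\rfloor\in\mathbb Z^T$. Call $\omega$ *separating* if any two queries in the same cube satisfy $|u^k-u^{k'}|\le2$. Two queries at a larger distance share a cube with probability at most
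$$\mathbb P\big(|\mathcal N(0,1)|\le\tfrac12\big)^T\le0.4^T.$$
So $\omega$ is separating with probability at least $\frac12$.

Call query $k$ a *boundary* query if some coordinate of $L_\omega(u^k)$ is within distance $\beta$ of an integer. For each $k$ this has probability at most $2\beta T$.

Fix a separating $\omega$ and a cell $c$. A cube is *active* if it contains a query with $|\tau(y^k)-t_c|\le2w$. A query is active if its cube is. Active queries satisfy
$$|\tau(y^k)-t_c|\le2w+2\ell\le3w,$$
so each query is active for at most four cells.

*Step 2: three projections.* Let $U\subset\mathbb R^n$ be spanned by the $\mathbf e_l$ with $l\in O_c$ and by the $b^k$ of the active boundary queries. Define the following orthogonal projections.

- $P$ projects onto $U$. We put $\tilde b^k=(I-P)b^k$.
- $F_A$ projects onto the span of the $\tilde b^k$ of the inactive queries with $|\tau_A(y^k)-t_c|<w$.
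- For an active cube $\nu$, $Q_{\nu,A}$ projects onto the span of the $\tilde b^k$ of the $y_j$-queries in $\nu$ whose coordinate $j$ occurs in $A$.

For $i\notin O_c$, define a linear map $B_\nu:\mathcal H\to U^\perp$ by
$$B_\nu u=\mathbb E_A\big[u_{c,A}\,Q_{\nu,A}(I-F_A)\mathbf e_i\big].$$
Its squared Hilbert–Schmidt norm is $\mathbb E_A|Q_{\nu,A}(I-F_A)\mathbf e_i|^2$.

*Step 3: imitating $B_\nu$ inside its cube.* Pick one query point $u^\circ$ in $\nu$. Let $\mathcal G$ be the set of $\zeta$ such that $|\langle\zeta,u^k-u^\circ\rangle|\le T$ for all queries in $\nu$. Its complement has probability at most $2Me^{-T^2/8}$. By Cauchy–Schwarz,
$$\Sigma:=\mathbb E_\zeta[1_{\mathcal G}\zeta\zeta^\top]\succeq\tfrac12I.$$
Set
$$\Gamma_\nu(y)=\ell\,\mathbb E_\zeta\Big[1_{\mathcal G}\,B_\nu\Sigma^{-1}\zeta\ \psi\big(\langle\zeta,u(y)/\ell\rangle-\lfloor\langle\zeta,u^\circ\rangle\rfloor\big)\Big].$$
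At every query in $\nu$, and for $\zeta\in\mathcal G$, the argument of $\psi$ has modulus at most $T+1$. There $\psi'=1$, and so
$$\partial_j\Gamma_\nu(y^k)=B_\nu\,\partial_ju(y^k). \tag{9}$$

Now define
$$h_\omega(y)=\bar u_c(y)P\mathbf e_i+\mathbb E_A\big[u_{c,A}(y)F_A\mathbf e_i\big]+\sum_{\nu\text{ active}}\phi_\nu\big(L_\omega(u(y)/\ell)\big)\,\Gamma_\nu(y). \tag{10}$$

*Step 4: the answers agree.* Fix a query $k$. Let $\lambda_A=u_{c,A}(y^k)$ for a $z$-query and $\lambda_A=\partial_ju_{c,A}(y^k)$ for a $y_j$-query. After the first term of (10) is accounted for, the other two must contribute
$$\mathbb E_A\lambda_A\langle\tilde b^k,\mathbf e_i\rangle .$$
Both take values in $U^\perp$. There are three cases.

- *The query is inactive.* The third term vanishes near $y^k$. If $\lambda_A\ne0$ then $F_A\tilde b^k=\tilde b^k$, so the second term gives the required value.
- *The query is active, and is a boundary query or a $z$-query.* Then $b^k\in U$. Both contributions vanish, and so does the required value.
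- *The query is an active $y_j$-query, and not a boundary query.* Near $y^k$ the cutoff of its own cube $\nu$ equals 1 and the others vanish. If $\lambda_A\neq0$ then $j$ occurs in $A$, so $Q_{\nu,A}\tilde b^k=\tilde b^k$. By (9), the two contributions are $\mathbb E_A\lambda_A\langle\tilde b^k,F_A\mathbf e_i\rangle$ and $\mathbb E_A\lambda_A\langle\tilde b^k,(I-F_A)\mathbf e_i\rangle$. They add up correctly.

Let $h^{c,i}$ represent the conditional average of $h_\omega$ over separating $\omega$. It has the first property in (8).

*Step 5: the norms.* The three terms of (10) use the features $q^{-3}\bar u_c$, $\ n^{-2}u$ and $a\ell\,\Phi$, respectively. We sum their squared coefficient norms over $i\notin O_c$, for fixed $\omega$ and $c$.

The first term gives
$$q^6\sum_{i\notin O_c}|P\mathbf e_i|^2=q^6\big(\dim U-|O_c|\big)\le q^6\,\#\{\text{active boundary queries}\}.$$
Inactive queries have $|\tau(y^k)-t_c|>2w$. By Hoeffding's inequality for $\tau_A-\tau$, the second term gives at most
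$$n^4\,\mathbb E_A\operatorname{rank}F_A\le2n^4Me^{-Dw^2/(2R^2)}\le M/n.$$
In the third term, the coefficient for the cube $\nu$ is $a^{-1}1_{\mathcal G}B_\nu\Sigma^{-1}\zeta$. Its mean square is at most $2a^{-2}\|B_\nu\|_{\rm HS}^2$. A given coordinate occurs in $A$ with probability at most $D/n$, so this term gives at most
$$2a^{-2}\sum_\nu\mathbb E_A\operatorname{rank}Q_{\nu,A}\le\frac{2D}{a^2n}\,\#\{\text{active queries}\}\le\frac4{q^2}\,\#\{\text{active queries}\}.$$

Finally, sum over $c$ and average over $\omega$. Conditioning on separation costs a factor of at most 4. The total is at most
$$CM\big(q^6\beta T+K/n+q^{-2}\big)\le CTM/q^2.$$
This proves (8). ∎

### 5.4 The dynamics reveals the marks

Let $(Y_t,Z_t)$ be the position under (1) or (2). Put $\varrho(s)=\min\{1,(s-4)_+\}$, and let $n_*=nKp=p_0n/K^3$ be the expected number of marks. Call $i$ *marked* if $\theta_{c,i}=1$ for some $c$.

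**Lemma 10.** Fix a good potential. There is a random vector $Z'$ with $|Z'-Z_1|=o(\sqrt{n_*})$, uniformly, such that $\mathbb E\varrho(Z_i')\ge0.95$ for marked $i$ and $\mathbb E\varrho(Z'_i)\le0.01$ for all other $i$.

*Proof.* Let $X^0=(Y^0,Z^0)$ be the solution for $\Psi=0$ with the same Brownian motion. Its coordinates at time $t$ are independent Gaussians with mean $\mu(t)$ and variance at most 1. Moreover,
$$X_t=X_t^0+\int_0^tG(t-s)\nabla\Psi(X_s)\,ds. \tag{11}$$
For (1), $\mu(t)=G(t)=e^{-t}$. For (2), $\mu(t)=(1+t)e^{-t}$ and $G(t)=te^{-t}$.

In both cases $0\le G\le1$. The interval $I_c=\{t\ge0:|\mu(t)-t_c|\le w/4\}$ lies in $[0,0.85]$ and has length at least $w/2$. On it, $G(1-t)\ge0.1$.

By (4) and (11), $|Y_t-Y_t^0|\le10^{-3}w\sqrt n$. Since $|\sigma(s)-s|\le s^2/R$,
$$\mathbb E\,\mathbb E_A|\tau_A(Y_t)-\mu(t)|\le10^{-3}w+\frac CR+\frac C{\sqrt D}\le2\cdot10^{-3}w.$$
Markov's inequality gives $\mathbb E[1-\bar u_c(Y_t)]\le0.008$ for $t\in I_c$.

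Next, $|Z_{t,i}-Z^0_{t,i}|\le2HK=\Lambda/5$. So $\varsigma'(Z_{t,i})\ge\frac12$ whenever $|Z^0_{t,i}|\le\Lambda/2$. Together these estimates give
$$\mathbb P\big(\varsigma'(Z_{t,i})\,\bar u_c(Y_t)<\tfrac14\big)\le0.02\qquad\text{for }t\in I_c. \tag{12}$$

Define
$$Z'_i=Z^0_{1,i}+HK\sum_c\theta_{c,i}\int_0^1G(1-t)\,\varsigma'(Z_{t,i})\,\bar u_c(Y_t)\,dt.$$
By (4) and (11), $|Z'-Z_1|\le2q^{-3}\sqrt n+K=o(\sqrt{n_*})$.

All the integrands are nonnegative. Suppose $\theta_{c,i}=1$. By (12), with probability at least $0.96$ the product $\varsigma'\bar u_c$ is at least $\frac14$ on half of $I_c$. In that case
$$Z_i'-Z^0_{1,i}\ge HK\cdot\frac1{10}\cdot\frac14\cdot\frac w4=10.$$
For unmarked $i$ we have $Z'_i=Z^0_{1,i}$. Both claims follow, because $Z^0_{1,i}\in(-3,4)$ with probability at least $0.99$. ∎

### 5.5 Proof of Theorem 4

Suppose an algorithm has error at most $0.1\sqrt{n_*}$ in $W_2$, or at most $0.1$ in total variation. We show that its cost exceeds $nK/2000$.

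Assume it does not. Stop the algorithm, with output 0, if it attempts more than $M=nK/20$ queries. For a good potential this changes the output with probability at most $0.01$. Run the stopped algorithm on the random potential (3), and let $\widehat Z$ be the $z$-block of its output. We bound the mean of
$$S(\widehat Z)=\sum_{c,i}\theta_{c,i}\,\varrho(\widehat Z_i)$$
in two ways.

*From below.* We have $0\le S\le\sum_{c,i}\theta_{c,i}$, and this upper bound has second moment at most $2n_*^2$. The squared Lipschitz constant of $S$ has mean at most $n(Kp+K^2p^2)\le2n_*$. Lemma 10 and the accuracy assumption, in either metric, therefore give
$$\mathbb ES(\widehat Z)\ge\big(0.95-0.01-0.1\sqrt2-o(1)\big)n_*\ge0.75\,n_*. \tag{13}$$

*From above.* The same two facts give
$$\frac1n\sum_i\mathbb E\varrho(\widehat Z_i)\le0.01+Kp+0.1+0.01+o(1)\le0.15.$$
Let $\mathbb E^{c,i}$ denote expectation when $\theta_{c,i}$ is set to 1. By Lemma 2, applied conditionally on $\theta$,
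$$\mathbb E^{c,i}\varrho(\widehat Z_i)\le\mathbb E\varrho(\widehat Z_i)+0.01+\mathbb P\big(|\Pi s^{c,i}|>10^{-2}\big).$$
All these probabilities refer to the same unmodified run. By Lemma 9 they sum to at most $5M=nK/4$. Hence
$$\mathbb ES(\widehat Z)=p\sum_{c,i}\mathbb E^{c,i}\varrho(\widehat Z_i)\le(0.15+0.01+0.25)\,n_*,$$
which contradicts (13).

For part (i), let $K$ be the largest integer with $\delta\sqrt d\le0.1\sqrt{p_0n/K^3}$. The range of $\delta$ ensures $1\le K\le n^{1/66}$, and $K$ is of order $\delta^{-2/3}$. The $W_2$ claim in part (ii) is the case $\delta=d^{-1/44}$. For total variation, take $K=\lfloor n^{1/66}\rfloor$. ∎

## 6. Proof of the upper bounds

### 6.1 Proof of Theorem 5

We use the synchronous coupling and the variance identity of Ding and Li. Let $(\widehat X_t,\widehat V_t)$ be the continuous trajectory of SVRG-U-LMC, driven by the same Brownian motion as (2). Put
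$$e(t)=\sup_{s\le t}\mathbb E\big(|\widehat X_s-X_s|^2+|\widehat V_s-V_s|^2\big).$$
For $s\le t\le1$ we have $\mathbb E|\widehat V_s|^2\le C(d+e(t))$. So for $s,s'\le t$,
$$\mathbb E|\widehat X_s-\widehat X_{s'}|^2\le C|s-s'|^2(d+e(t)).$$

The errors $E^m=\nabla f(x^m)-F^m$ are martingale differences. An epoch lasts a time $dh$, so for $mh\le t$,
$$\mathbb E|E^m|^2=(d-1)\,\mathbb E|\nabla f(x^m)-\widehat g|^2\le Cd\,(dh)^2(d+e(t)).$$
Their time integral therefore has second moment at most $C(dh)^3(d+e(t))$. Subtracting the two equations gives
$$e(t)\le C\int_0^te(s)\,ds+C\big(h^2+(dh)^3\big)(d+e(t)).$$
For small $dh$, the last $e(t)$ can be moved to the left. Gronwall's inequality yields $e(1)\le Cd\,(h^2+(dh)^3)$. ∎

### 6.2 Proof of Theorem 6

Consider one step from a fixed $(x,v)$. Write $S=\sqrt d+|x|+|v|$, and let $\|\cdot\|_k$ be the $L^k$ norm of a random vector. Let $\mathsf A$ be the output of the step, and let $\mathsf F(B)$ be the exact solution of (2) at time $h$. We also use the Picard iterate
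$$\mathsf P(B)=(\widehat X_h,\widehat V_h)-\int_0^hJ_t\,r(t)\,dt.$$
The Lipschitz bound on $\nabla f$ gives $\|r(t)\|_4\le ChS$ and $\|X_t-\widehat X_t\|_2\le Ch^3S$. Consequently,
$$\|\mathsf F(B)-\mathsf P(B)\|_2\le Ch^4S. \tag{14}$$

Averaging over the times $t_i$ shows that $\mathbb E\mathsf A=\mathbb E\mathsf P(B)$. Define the quadrature error
$$E=\sum_i\Big\langle o_i,\ h\,r(t_i)-\int_0^hr(t)\,dt\Big\rangle o_i .$$
Since $J_tb=(0,b)+O(h|b|)$ and the $o_i$ are orthogonal,
$$\|\mathsf A-\mathsf P(B)+(0,E)\|_2\le Ch^3S. \tag{15}$$

**Absorbing $E$.** Write $B=\sqrt{1-h}\,B^1+\sqrt h\,B^2$ with independent Brownian motions $B^1,B^2$. Let $E^1$ be defined like $E$, with $\sqrt{1-h}\,B^1$ in place of $B$. This substitution moves $\widehat X_t$ by at most $Ch^2\sqrt d$ in $L^2$, so
$$\|E-E^1\|_2\le Ch^3S. \tag{16}$$

Given $B^1$ and the basis, the coordinates $\langle o_i,E^1\rangle$ are independent and centered. They are also independent of $\Xi=2\sqrt h\,B^2_h\sim\mathcal N(0,4h^2I)$. A uniform unit vector $o$ satisfies $\mathbb E\langle o,b\rangle^4\le3|b|^4/d^2$, so
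$$\mathbb E\langle o_i,E^1\rangle^4\le Ch^8S^4/d^2.$$
Apply Lemma 3 conditionally, in each direction $o_i$. This produces $\Xi'\sim\mathcal N(0,4h^2I)$, independent of $B^1$ and of the bridge of $B^2$, with
$$\|\Xi-E^1-\Xi'\|_2\le Ch^3S^2/\sqrt d. \tag{17}$$

It follows that $B'_t=B_t+\frac t{2h}(\Xi'-\Xi)$ is a standard Brownian motion on $[0,h]$. From the definition of $\mathsf P$,
$$|\mathsf P(B')-\mathsf P(B)-(0,\Xi'-\Xi)|\le Ch\,|\Xi'-\Xi|.$$
Combine this with (14)–(17), with $\|E^1\|_2\le Ch^2S$, and with $\mathbb E\mathsf P(B')=\mathbb E\mathsf A$. The local error $\eta=\mathsf A-\mathsf F(B')$ then satisfies
$$|\mathbb E\eta|\le Ch^4S,\qquad \mathbb E|\eta|^2\le Ch^6S^4/d. \tag{18}$$

**Summing the steps.** By the same fourth-moment bound for $o_i$, the correction in step 3 of the algorithm has $L^4$ norm at most $Ch^2S$. Each step thus differs from a step of (2) with $f=0$ by at most $ChS$ in $L^4$. The discrete Gronwall inequality gives $\mathbb ES^4\le Cd^2$ at every step up to time 1.

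Drive the exact dynamics by the concatenation of the motions $B'$. This is a Brownian motion, because each piece has the correct law given the past. Let $\Delta^m$ be the difference of the two states after $m$ steps. Under a common Brownian motion, the exact flow changes a difference $\Delta$ by at most $Ch|\Delta|$ in one step.

Split each local error into its conditional mean and a martingale difference. Then (18) gives
$$\|\Delta^m\|_2\le Ch\sum_{k<m}\|\Delta^k\|_2+C\sqrt d\,\big(h^3+h^{5/2}\big).$$
Gronwall's inequality completes the proof. ∎

## Appendix A. Proof of Lemma 2

Fix the internal randomness of the algorithm. Halt it just before the first observation that would make the projection of $s$ longer than $\eta$.

Orthonormalize the $\lambda_k$ as they arrive, obtaining $\varepsilon_1,\varepsilon_2,\dots$. A linearly dependent observation is determined by the earlier ones and can be dropped. Given the past, the observation along $\varepsilon_k$ has law $\mathcal N(0,1)$ without the shift and $\mathcal N(\langle s,\varepsilon_k\rangle,1)$ with it.

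By the chain rule, the relative entropy between the two halted transcripts is
$$\tfrac12\,\mathbb E\sum_k\langle s,\varepsilon_k\rangle^2\le\eta^2/2.$$
By Pinsker's inequality, they can be coupled to differ with probability at most $\eta/2$. If they agree and the unshifted run was not halted, the outputs agree. ∎

## Appendix B. Proof of Lemma 3

We pass through the $\chi^2$ divergence, as in Zhai (2018). By scaling, take $s=1$. Let $E'$ be the centered version of $E\,1_{|E|\le1}$. Then $|E'|\le2$ and $\mathbb E(E-E')^2\le\mathbb EE^4$.

With an independent copy $E''$ of $E'$,
$$\chi^2(G+E'\,\|\,G)=\mathbb Ee^{E'E''}-1\le C(\mathbb EE'^2)^2\le C\,\mathbb EE^4.$$
The inequality of Talagrand (1996) states that $W_2^2(\cdot,G)\le2\,\mathrm{KL}(\cdot\,\|\,G)$. Since $\mathrm{KL}\le\chi^2$, the triangle inequality finishes the proof. ∎
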